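# Dimension-Free Zeroth-Order Optimisation of Nonconvex Composite Objectives at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Albayrak showed that mirror descent with an entropy-like potential finds an $\epsilon$-stationary point of a nonconvex composite objective with $\mathcal O(\epsilon^{-4}\ln d)$ stochastic function evaluations. Variance reduction later gave $\tilde{\mathcal O}(\epsilon^{-3}\ln^2 d)$. Under the same assumptions and for the same gradient map, we remove the dimension altogether. Our algorithm needs $\mathcal O(\epsilon^{-3})$ evaluations if each sample can be evaluated four times, and $\mathcal O(\epsilon^{-4})$ if it can be evaluated twice. Neither bound contains a logarithm or requires knowledge of the problem constants. Among dimension-free bounds, we prove that the first is optimal up to a constant and the second up to a power of $\ln(1/\epsilon)$.

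## 1 Introduction

This paper concerns problems of the form
$$\min_{x\in\mathcal K}\{F(x):=f(x)+h(x)\},\qquad f(x)=\mathbb E_\xi[f(x;\xi)].$$
The closed convex set $\mathcal K\subseteq\mathbb R^d$ and the lower semicontinuous convex function $h:\mathcal K\to\mathbb R$ are known. The functions $f(\cdot;\xi)$ are smooth, possibly nonconvex, and accessible only through their values.

Euclidean methods pay a factor $d$ for this restricted access. For $\mathcal K$ inside an $\ell_1$ ball, Shao and Albayrak [1] use an entropy-like potential and measure stationarity by the $\ell_1$ norm of its gradient map. Their main theorem bounds the complexity of their algorithm ZO-ExpMD by $\mathcal O(\epsilon^{-4}\ln d)$, with tuned or adaptive stepsizes. With Sivrikaya [2], they reached $\tilde{\mathcal O}(\epsilon^{-3}\ln^2d)$ by evaluating each sample four times.

Both analyses control the gradient error in the maximum norm, which is where $\ln d$ enters. A mirror step actually responds to a weighted average of the coordinate errors. This is difficult to combine with variance reduction, because the weights depend on the iterate and are therefore correlated with the accumulated error.

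We resolve the difficulty by applying recursive variance reduction to the gradient *multiplied by the square roots of the weights*. The estimate is then clipped around a fresh mini-batch, so that the exponential mirror map cannot amplify rare errors. We also prove lower bounds for this criterion. With $\sigma^2$ the variance of the stochastic gradient, the results are as follows.

| Evaluations per sample | Earlier bound | Our upper bound | Our lower bound |
|---|---|---|---|
| two | $\mathcal O(\epsilon^{-4}\ln d)$ [1] | $\mathcal O(\epsilon^{-4})$; when tuned, $\mathcal O(\sigma\epsilon^{-4}+\epsilon^{-3})$ | $\tilde\Omega(\epsilon^{-4})$ |
| four or more | $\tilde{\mathcal O}(\epsilon^{-3}\ln^2d)$ [2] | $\mathcal O(\epsilon^{-3})$ | $\Omega(\epsilon^{-3})$ |

Section 2 discusses earlier work. Section 3 develops the algorithm, Section 4 states the lower bounds, and Section 5 lists open questions. Deferred proofs are in the appendix.

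## 2 Related Work

Weak dependence on $d$ is known under gradient sparsity [3, 4]. Without sparsity, the closest results are [1, 2] and that of Shi et al. [5]. The latter obtain a leading term $\mathcal O(\epsilon^{-3}\ln d)$ for a different mirror map, with lower-order terms polynomial in $d$. First-order nonconvex mirror descent is studied in [6, 7]. Entropic stationarity measures give little weight to coordinates near zero [8]. Our upper bound exploits this, and we make no claim about Euclidean or maximum-norm residuals.

Our algorithm has several known ingredients. The potential and the Rademacher directions are those of [1]. The recursion is that of STORM [9], and the adaptive damping follows [2, 10]. Local norms are standard in online learning [11], and the square-root change of variables for exponentiated gradient appears in [12].

Lower bounds for Euclidean stationarity are given in [13, 14] and, for zeroth-order oracles, in [15, 16]. They do not cover the entropic gradient map on an $\ell_1$ ball. Our constructions borrow the sequential revelation of hidden vectors from [13, 14] and the common-prefix function LeadingOnes from evolutionary computation [17]. Recursive hard instances on cubes have been built for exact oracles in [18, 19].

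## 3 Algorithms and Analysis

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. We use the assumptions of [1, Theorem 1].

**Assumption 1.** Every $f(\cdot;\xi)$ is $G$-Lipschitz and has an $L$-Lipschitz gradient on $(\mathbb R^d,\|\cdot\|_2)$.

**Assumption 2.** $\mathbb E[\nabla f(x;\xi)]=\nabla f(x)$ for all $x$.

**Assumption 3.** $\|x\|_1\le D$ on $\mathcal K$.

**Assumption 4.** $0\le F\le B$ on $\mathcal K$.

In [1], Assumption 3 is stated for the range of the mirror step. Letting the stepsize parameter tend to infinity shows that the two forms agree. We put
$$W=D+1,\qquad H=G+LW,\qquad \sigma^2=\sup_{x\in\mathcal K}\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|_2^2\le G^2 .$$

### 3.1 Composite Mirror Descent in Local Norms

Let $\mathcal B$ be the Bregman divergence of
$$\phi(x)=\sum_{i=1}^d\psi(x_i),\qquad \psi(t)=(|t|+\tfrac1d)\ln(d|t|+1)-|t|.$$
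For $\eta>0$, define
$$\mathcal P(x,g)=\arg\min_{y\in\mathcal K}\ \langle g,y\rangle+h(y)+\eta\mathcal B(y,x),\qquad \mathcal G_\eta(x)=\frac\eta W\big(x-\mathcal P(x,\nabla f(x))\big).$$
A random point $x\in\mathcal K$ is *$\epsilon$-stationary* if $\mathbb E\|\mathcal G_\eta(x)\|_1^2\le\epsilon^2$. The tuned part of [1, Theorem 1] concerns the map $2\mathcal G_\eta$ with $\eta=LW$. In the adaptive results of [1, 2], $\eta$ is a random stepsize produced by the algorithm. Here it may be prescribed freely.

Define the weights $w_i(x)=|x_i|+1/d$, which sum to at most $W$ on $\mathcal K$, and let $\Psi(t)=e^t-1-t$. Square roots, quotients and the product $\odot$ of vectors are taken coordinatewise.

**Lemma 1.** For $x,y\in\mathcal K$, $a\in\mathbb R^d$ and $\lambda>0$:

a) $\|\sqrt{w(y)}-\sqrt{w(x)}\|_2^2\le\mathcal B(y,x)$;

b) $\|y-x\|_1^2\le2W\mathcal B(y,x)$;

c) $\langle a,y-x\rangle\le\lambda\mathcal B(y,x)+\lambda\sum_iw_i(x)\Psi(|a_i|/\lambda)$.

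The next proposition describes one inexact step. All weights in its error term are determined by $x$, whatever the estimate $v$ is.

**Proposition 1.** Let $x\in\mathcal K$ and $v=\nabla f(x)+e'+e''$ with $\|e'\|_\infty\le\eta/4$. Put $y=\mathcal P(x,v)$, $y^*=\mathcal P(x,\nabla f(x))$, $b=\mathcal B(y,x)$ and
$$\mathcal E=\frac1\eta\sum_iw_i(x)(e_i')^2+\eta\sum_i\big(w_i(x)+w_i(y^*)\big)\Psi(4|e_i''|/\eta).$$
Then, for $\gamma\in(0,1]$,
$$F(x+\gamma(y-x))\le F(x)-\gamma\big(\tfrac\eta2b-4\mathcal E\big)+LW\gamma^2b,\tag{1}$$
$$\|\mathcal G_\eta(x)\|_1^2\le\frac\eta W(6\eta b+22\mathcal E).\tag{2}$$

### 3.2 Weighted Recursive Gradient Estimation

Fix a batch size $m$, a momentum parameter $\beta\in(0,1]$ and $\nu>0$. Let $m_1=\lceil m/\beta\rceil$ and $m_t=m$ for $t\ge2$. At iteration $t$, draw independent samples $\xi_j$ and uniform directions $u_j\in\{\pm1\}^d$, and compute
$$g_t=\frac1{m_t\nu}\sum_{j=1}^{m_t}\big(f(x_t+\nu u_j;\xi_j)-f(x_t;\xi_j)\big)u_j .$$
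For $t\ge2$, let $g_t'$ be the same expression at $x_{t-1}$, with the same directions and with samples $\xi_j'$. There are two modes:

- In the *four-point mode*, $\xi_j'=\xi_j$, and we set $\bar\sigma=0$.
- In the *two-point mode*, the $\xi_j'$ are fresh, and we set $\bar\sigma=\sigma$. This is the oracle used in [1].

With $r_t=\sqrt{w(x_t)}$, we estimate $r_t\odot\nabla f(x_t)$ by
$$z_1=r_1\odot g_1,\qquad z_t=r_t\odot g_t+(1-\beta)(z_{t-1}-r_{t-1}\odot g_t').\tag{3}$$

**Algorithm 1 (Zeroth-Order Weighted Recursive Mirror Descent).** Given $x_1\in\mathcal K$, for $t=1,\dots,T$:

1. Compute $g_t$, and $z_t$ by (3).
2. Let $v_t$ be the coordinatewise projection of $z_t/r_t$ onto $g_t+[-\eta/8,\eta/8]^d$.
3. Set $y_t=\mathcal P(x_t,v_t)$ and $b_t=\mathcal B(y_t,x_t)$.
4. Choose $\gamma_t\in(0,1]$ from the data so far and set $x_{t+1}=x_t+\gamma_t(y_t-x_t)$.

Return $x_R$, with $R$ uniform on $\{1,\dots,T\}$.

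The algorithm makes at most $2\lceil m/\beta\rceil+4m(T-1)$ evaluations. Its estimation error is governed by
$$V=\frac{\beta G^2}m+\frac{\bar\sigma^2}{\beta m}+\frac{G^4}{m^2\eta^2}+\frac{L^2\nu^2d^2}{\beta^2}.$$

**Lemma 2.** Suppose $m\eta^2\ge256G^2$ and $L\nu d\le\eta/8$. Then each $v_t$ has a decomposition as in Proposition 1, and the resulting error terms satisfy
$$\mathbb E\sum_{t=1}^T\mathcal E_t\le\frac{CTWV}\eta+\frac{12H^2}{\eta\beta m}\,\mathbb E\sum_{t=1}^T\gamma_tb_t .$$

### 3.3 Dimension-Free Oracle Complexity

**Theorem 1.** Let Assumptions 1–4 hold, let $\eta>0$, and put $A=LW+48H^2/(\eta\beta m)$. In either mode, Algorithm 1 guarantees
$$\mathbb E\|\mathcal G_\eta(x_R)\|_1^2\le C\Big(\frac\Gamma{WT}+V\Big),$$
where

- $\Gamma=B(\eta+A)$ for the constant rule $\gamma_t=\min\{1,\eta/(4A)\}$;
- $\Gamma=B\eta+(A+B)^2$ for the adaptive rule $\gamma_t=(1+\sum_{s\le t}b_s)^{-1/2}$.

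*Proof.* We always have $\|\mathcal G_\eta\|_1\le2\eta$. If a hypothesis of Lemma 2 fails, then $\eta^2\le CV$ and the claim follows. We therefore assume both.

Let $S=\sum_tb_t$, which is bounded since $\mathcal K$ is compact, and let $Z=B/\gamma_T+A\sum_t\gamma_tb_t$. As $\gamma_t$ is nonincreasing and $0\le F\le B$, summation by parts gives
$$\sum_t\frac{F(x_t)-F(x_{t+1})}{\gamma_t}\le\frac B{\gamma_T}.$$
Dividing (1) by $\gamma_t$, summing and applying Lemma 2, we obtain
$$\frac\eta2\mathbb ES\le\mathbb EZ+\frac{CTWV}\eta,\qquad \mathbb E\sum_t\mathcal E_t\le\frac{\mathbb EZ}4+\frac{CTWV}\eta.\tag{4}$$

Both rules satisfy $Z\le4\Gamma/\eta+\eta S/4$. For the constant rule this is immediate. For the adaptive rule, $1/\gamma_T\le1+\sqrt S$ and $\sum_t\gamma_tb_t\le2\sqrt S$, so
$$Z\le B+(B+2A)\sqrt S\le B+\frac{(B+2A)^2}\eta+\frac{\eta S}4 .$$
By (4), both $\eta\mathbb ES$ and $\mathbb E\sum_t\mathcal E_t$ are then at most $C(\Gamma+TWV)/\eta$. Averaging (2) over $t$ completes the proof. ∎

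**Corollary 1.**

a) *Unknown constants.* Fix any $\eta>0$, and use the adaptive rule with $\nu=\beta/(d\sqrt T)$. In the four-point mode take $m=\lceil\sqrt T\rceil$ and $\beta=1/m$. In the two-point mode take $m=T$ and $\beta=1$. Then $\mathbb E\|\mathcal G_\eta(x_R)\|_1^2=\mathcal O(1/T)$, with a constant depending only on $G,L,D,B,\eta$. The oracle complexities are $\mathcal O(\epsilon^{-3})$ and $\mathcal O(\epsilon^{-4})$, respectively.

b) *Known constants.* Let $\eta=LW$ and $\epsilon\le\min\{G,LW\}$. With suitable parameters, the number of evaluations needed for an $\epsilon$-stationary point is at most
$$C\Big(\frac{G^2}{\epsilon^2}+\frac{BG(L+G/W)}{\epsilon^3}+\frac{LBG\bar\sigma}{\epsilon^4}\Big).$$

*Proof.* a) In both modes $\beta m\ge1$, so $A\le LW+48H^2/\eta$. Moreover, $V\le(2G^2+G^4/\eta^2+L^2)/T$. The numbers of evaluations are $\mathcal O(T^{3/2})$ and $\mathcal O(T^2)$.

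b) Let $\kappa=(1+G/(LW))^2+\bar\sigma^2/\epsilon^2$, so that $1\le\sqrt\kappa\le3G/\epsilon$. Use the constant rule with
$$m=\lceil3G\sqrt\kappa/\epsilon\rceil,\qquad\beta=\kappa/m\le1,\qquad\nu=\frac{\beta\epsilon}{Ld},\qquad T=\lceil LB/\epsilon^2\rceil .$$
Then $A\le49LW$ and $V\le3\epsilon^2$, so Theorem 1 gives the bound $C\epsilon^2$. The cost is at most $C(G^2/\epsilon^2+LBG\sqrt\kappa/\epsilon^3)$. It remains to rescale $\epsilon$ by an absolute constant. ∎

For $\beta=1$, $\eta=8LW$ and $m\ge384H^2/\eta^2$, the constant rule gives $\gamma_t=1$, and Algorithm 1 reduces to ZO-ExpMD. Thus that method is itself dimension-free at this stepsize. For all parameters, step 3 is the subproblem solved in [1], so its elastic net implementation applies unchanged.

## 4 Lower Bounds

We consider randomised algorithms that know $\mathcal K$ and $h$ and may query anywhere in $\mathbb R^d$. An algorithm is *two-point* if it evaluates each sample at only two points, both chosen before either value is seen.

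**Theorem 2.** Let $\eta\ge1$ and $0<\epsilon\le c$. Suppose that an algorithm makes at most $N$ evaluations and returns an $\epsilon$-stationary point for every problem in dimension $d$ satisfying Assumptions 1–4 with $G=L=D=B=1$.

a) If $d\ge2^{1/\epsilon}$, then $N\ge c\,\epsilon^{-3}$. This holds even if samples can be reused arbitrarily and each evaluation also returns $\nabla f(x;\xi)$.

b) If $d\ge C\ln^2(1/\epsilon)$ and the algorithm is two-point, then $N\ge c\,\epsilon^{-4}/\ln^{28}(1/\epsilon)$.

Because $\mathcal G_\eta$ discounts small coordinates, an arbitrary descent direction does not certify that it is large. The next lemma identifies directions that do.

**Lemma 3.** Let $G=L=D=1$, $\eta\ge1$ and $\mathcal K\subseteq\mathbb R_+^d$, and let $h$ be affine with $\|\nabla h\|_\infty\le1$. For $x\in\mathcal K$, let $y=\mathcal P(x,\nabla f(x))$. If $a$ is a feasible direction at $y$ with $|a_i|\le\rho y_i$ for all $i$, then
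$$-\langle\nabla F(y),a\rangle\le8\rho\|\mathcal G_\eta(x)\|_1 .$$

*Sketch of the proof of Theorem 2.* For a), the coordinates are the nodes of a binary tree of depth about $1/\epsilon$. Stationarity requires finding a hidden leaf, and each bit of its address costs about $\epsilon^{-2}$ evaluations. For b), we nest $\tilde\Omega(\epsilon^{-2})$ sequential estimation tasks in a box of dimension $\mathcal O(\ln^2(1/\epsilon))$. Each task costs $\tilde\Omega(\epsilon^{-2})$ two-point calls. Full proofs are in Appendices A.5 and A.6.

## 5 Conclusion

In the setting of [1], the worst-case complexity over all dimensions is $\Theta(\epsilon^{-3})$ with four or more evaluations per sample and $\tilde\Theta(\epsilon^{-4})$ with two. Both rates are attained without knowing the problem constants. Several questions remain open: the complexity with three evaluations, the logarithmic gap with two, the sharp joint dependence on $G,L,D,B,\sigma$, and whether Theorem 2a holds in polynomial dimension.

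## A Missing Proofs

Symbols introduced within a proof are local to it.

### A.1 Proof of Lemma 1

We have $\psi'(t)=\operatorname{sgn}(t)\ln(d|t|+1)$ and $\psi''(t)=1/(|t|+1/d)$.

a) Since $\psi$ is even and $\psi'(x_i)(y_i-x_i)\le\psi'(|x_i|)(|y_i|-|x_i|)$,
$$\mathcal B(y,x)\ge\sum_i\Big(w_i(y)\ln\frac{w_i(y)}{w_i(x)}-w_i(y)+w_i(x)\Big).\tag{5}$$
Apply $\ln(p/q)\ge2(1-\sqrt{q/p})$ to each term.

b) For $z\in\mathcal K$, Cauchy–Schwarz gives $a^\top\nabla^2\phi(z)a=\sum_ia_i^2/w_i(z)\ge\|a\|_1^2/W$. The claim follows from Taylor's theorem.

c) The conjugate satisfies $(\psi^*)''(\theta)=e^{|\theta|}/d$. For $\theta=\psi'(x_i)$, this gives $(\psi^*)''(\theta+s)\le w_i(x)e^{|s|}$. By the Fenchel–Young inequality and Taylor's theorem,
$$s(y_i-x_i)-[\psi(y_i)-\psi(x_i)-\theta(y_i-x_i)]\le\psi^*(\theta+s)-\psi^*(\theta)-sx_i\le w_i(x)\Psi(|s|).$$
Take $s=a_i/\lambda$, multiply by $\lambda$ and sum. ∎

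### A.2 Proof of Proposition 1

Optimality of $y=\mathcal P(x,v)$ gives the three-point inequality
$$\langle v,y-z\rangle+h(y)-h(z)\le\eta\big(\mathcal B(z,x)-\mathcal B(y,x)-\mathcal B(z,y)\big),\qquad z\in\mathcal K.\tag{6}$$
Take $z=x$, and apply Lemma 1c with $\lambda=\eta/4$ to $-e'$ and to $-e''$. Since $\Psi(t)\le t^2$ on $[0,1]$,
$$\langle\nabla f(x),y-x\rangle+h(y)-h(x)\le-\tfrac\eta2b+4\mathcal E .$$
Smoothness of $f$, convexity of $h$ and Lemma 1b now give (1).

Let $\Sigma=\mathcal B(y^*,y)+\mathcal B(y,y^*)$. Add (6) with $z=y^*$ to the corresponding inequality for $y^*$ with $z=y$. Using Lemma 1c again,
$$\eta\Sigma\le\langle e',y^*-y\rangle+\langle-e'',y-y^*\rangle\le\frac\eta4\Sigma+\frac4\eta\sum_iw_i(y)(e_i')^2+\frac\eta4\sum_iw_i(y^*)\Psi(4|e_i''|/\eta).$$
Since $w_i(y)\le2w_i(x)+2(\sqrt{w_i(y)}-\sqrt{w_i(x)})^2$, Lemma 1a yields
$$\sum_iw_i(y)(e_i')^2\le2\sum_iw_i(x)(e_i')^2+\frac{\eta^2b}8.$$
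Hence $\frac34\eta\Sigma\le8\mathcal E+\frac\eta2b$. Finally, Lemma 1b gives $\|x-y^*\|_1^2\le4Wb+2W\Sigma$, which implies (2). ∎

### A.3 Proof of Lemma 2

Mark by a tilde the quantities obtained when finite differences are replaced by directional derivatives, at the same points and with the same samples. Each replacement has error at most $\tau=L\nu d/2$. Thus $\|g_t-\tilde g_t\|_\infty\le\tau$, and induction on (3) gives $\|z_t-\tilde z_t\|_2\le2\sqrt W\tau/\beta$.

*Tracking error.* Let $\delta_t=\tilde z_t-r_t\odot\nabla f(x_t)$. For fixed $a,r$ and a Rademacher vector $u$,
$$\mathbb E\|\langle u,a\rangle\,r\odot u\|_2^2=\|a\|_2^2\|r\|_2^2.\tag{7}$$
In particular, $\mathbb E\|\delta_1\|_2^2\le\beta WG^2/m$.

For $t\ge2$, condition on the past. Then $\delta_t-(1-\beta)\delta_{t-1}$ is the average of $m$ independent centred copies of
$$X=\beta\langle u,a\rangle r_t\odot u+(1-\beta)\big[\langle u,a\rangle(r_t-r_{t-1})\odot u+\langle u,a-a'\rangle r_{t-1}\odot u\big],$$
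where $a=\nabla f(x_t;\xi)$ and $a'=\nabla f(x_{t-1};\xi')$. In both modes,
$$\mathbb E\|a-a'\|_2^2\le L^2\|x_t-x_{t-1}\|_2^2+2\bar\sigma^2.$$
Convexity gives $\mathcal B(x_t,x_{t-1})\le\gamma_{t-1}b_{t-1}$. By (7) and Lemma 1a,b,
$$\mathbb E\|\delta_t\|_2^2\le(1-\beta)\mathbb E\|\delta_{t-1}\|_2^2+\frac3m\big(\beta^2WG^2+2W\bar\sigma^2+2H^2\mathbb E[\gamma_{t-1}b_{t-1}]\big).$$
Unrolling this recursion and restoring the finite differences, we get
$$\mathbb E\sum_t\|z_t-r_t\odot\nabla f(x_t)\|_2^2\le CTWV+\frac{12H^2}{\beta m}\mathbb E\sum_t\gamma_tb_t.\tag{8}$$

*Decomposition.* Let $\zeta=g_t-\nabla f(x_t)$. Let $e'$ be the restriction of $v_t-\nabla f(x_t)$ to the coordinates with $|\zeta_i|\le\eta/8$, and let $e''$ be the rest. On those coordinates, the clipping interval contains $\partial_if(x_t)$. Therefore $|e_i'|\le\eta/4$ and $|e_i'|\le|z_{t,i}/r_{t,i}-\partial_if(x_t)|$. The first terms of the $\mathcal E_t$ thus have expected sum at most $1/\eta$ times the right side of (8).

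*Tail term.* On the other coordinates, $|e_i''|\le2|\zeta_i|$. Write
$$u_i\langle u,a\rangle-\partial_if(x_t)=\sum_{l\ne i}u_iu_la_l+(a_i-\mathbb Ea_i).$$
Applying Hoeffding's lemma to both parts gives $\mathbb Ee^{\lambda\tilde\zeta_i}\le e^{\lambda^2G^2/m}$ for all real $\lambda$, conditionally on the past.

Put $k=m\eta^2/(256G^2)\ge1$ and $Y=8|\zeta_i|/\eta\le\frac12+8|\tilde\zeta_i|/\eta$. Still conditionally,
$$\mathbb E\Psi(4|e_i''|/\eta)\le\mathbb E[e^Y\mathbf 1_{Y>1}]\le\mathbb Ee^{1+k(Y-1)}\le2e^{1-k/4}\le\frac{CG^4}{m^2\eta^4}.$$
The weights $w_i(x_t)+w_i(y_t^*)$ are determined by the past and sum to at most $2W$. Hence the second term of $\mathcal E_t$ has expectation at most $CWV/\eta$. ∎

### A.4 Proof of Lemma 3

For $p,q>0$ we have $p|\ln(p/q)|\le(p\ln(p/q)-p+q)+|p-q|$. Optimality of $y$ and (5) therefore give
$$-\langle\nabla F(x),a\rangle\le\eta\sum_i|a_i|\Big|\ln\frac{w_i(y)}{w_i(x)}\Big|\le\rho\eta\big(\mathcal B(y,x)+\|x-y\|_1\big).$$
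By (6), $\eta\mathcal B(y,x)\le\langle\nabla F(x),x-y\rangle\le2\|x-y\|_1$. By smoothness, $|\langle\nabla F(y)-\nabla F(x),a\rangle|\le\rho\|x-y\|_1$. Altogether,
$$-\langle\nabla F(y),a\rangle\le\rho(3+\eta)\|x-y\|_1\le8\rho\|\mathcal G_\eta(x)\|_1,$$
since $\eta\ge1$ and $W=2$. ∎

### A.5 Proof of Theorem 2a

In both lower bounds, unused coordinates are fixed to zero in $\mathcal K$ and ignored by $f$.

**The instance.** Index the coordinates by the binary strings $v$ of length $|v|\le n$, viewed as a tree. Draw a uniform leaf $v^*$. Let $\lambda_v$ be the length of the common prefix of $v$ and $v^*$, and put
$$\theta_v=1+|v|+2\lambda_v\in[1,4n].$$
The values of $\theta$ at neighbouring nodes differ by at most 3.

Let $\mathcal N_v$ consist of $v$ and its neighbours. Fix a smooth function $\varphi$ equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$, and define
$$S_v(p)=\sum_{u\in\mathcal N_v}p_u,\qquad s(t)=(15t-14)_+^2,\qquad\omega_v(p)=\varphi(\|p\|_2^2)\,p_v\,s(S_v(p)).$$
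Each $\omega_v$ and its gradient are $C$-Lipschitz. Since $\sum_vS_v(p)^2\le16\|p\|_2^2$, at any point at most 55 of the $\omega_v$ have a nonzero value or gradient.

Let $\Pi$ be the symmetric stochastic matrix with entries $1/3$ on the edges of the tree and no other off-diagonal entries. Put
$$M=(2I-\Pi)^{-1}=\sum_{k\ge0}2^{-k-1}\Pi^k .$$
This matrix is doubly stochastic with $M_{vv}\ge1/2$, and $M^{-1}$ has norm at most 3 on $\ell_2$ and on $\ell_\infty$. Writing $\mathbf e_u$ for the unit vectors, the identity $2M=I+M\Pi$ gives
$$M\mathbf e_u\le6M\mathbf e_v\quad\text{coordinatewise, for neighbours }u,v.\tag{9}$$

Let $\mathcal K$ be the image of the probability simplex under $M$. With $p=M^{-1}x$, define
$$f(x;\xi)=-c_0\sum_v\xi_v\omega_v(p),\qquad h(x)=\frac{c_0}{8n}\Big(4n+2\sum_v|v|p_v\Big),$$
where the $\xi_v$ are independent signs with means $\theta_v/(8n)$. For a small absolute constant $c_0$, Assumptions 1–4 hold with unit constants and $\|\nabla h\|_\infty\le1$. Moreover, $F=\frac{c_0}{8n}(4n+\Phi)$, where
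$$\Phi(p)=2\sum_v|v|p_v-U(p),\qquad U=\sum_v\theta_v\omega_v .$$

**Descent directions.** We claim that every $p$ in the simplex with $p_{v^*}<1/5$ has a feasible direction $a$ with $|Ma|\le CMp$ and directional derivative $\Phi'\le-1/50$. For each direction below, the condition on $Ma$ follows from (9) and $p_vM\mathbf e_v\le Mp$. Writing $S_u=S_u(p)$, we have
$$U'=\sum_u\theta_ua_us(S_u)+\sum_u\theta_up_us'(S_u)S_u(a).\tag{10}$$

If all $p_u<1/5$, then $\nabla U(p)=0$. In this case $a=\sum_{u\ne\text{root}}p_u(\mathbf e_{\text{parent}(u)}-\mathbf e_u)$ gives $\Phi'\le-1$.

Otherwise, fix $v$ with $p_v\ge1/5$, so that $v\ne v^*$. Nodes $u\notin\mathcal N_v$ have $S_u\le4/5$ and contribute nothing to (10). Put $\delta=1-S_v$ and $\varrho=(1-15\delta)_+$. Then $s(S_v)=\varrho^2$ and $p_vs'(S_v)\ge6\varrho$.

We first construct a move towards any given node $z\ne v$. For this construction only, re-root the tree at $z$. Let $u$ be a deepest node of positive mass among $v$, its children and its grandchildren. Let $u'$ be the parent of $u$, and take $a=\mathbf e_{u'}-\mathbf e_u$. Then
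$$U'\ge\varrho^2(\theta_{u'}-\theta_u).\tag{11}$$
Indeed, $S_k(a)<0$ only for children $k$ of $u$, and these have no mass or lie outside $\mathcal N_v$. So every term in the second sum of (10) is nonnegative.

- If $u$ is a grandchild of $v$, then $s(S_u)=0$ and $S_v(a)=1$. Hence $U'\ge6\varrho\ge3\varrho^2$, which gives (11).
- Otherwise, $v\in\{u,u'\}$ and $S_u=p_u+p_{u'}\le S_{u'}$. Hence $s(S_u)\le\varrho^2\le s(S_{u'})$, and the first sum gives (11).

The claim now follows from three cases.

1. If $\varrho\ge0.9$, take $z=v^*$. Since $2|u|-\theta_u=\operatorname{dist}(u,v^*)-n-1$, (11) gives $\Phi'\le-1+3(1-\varrho^2)\le-0.4$.
2. If $\varrho\le1/2$ and $v$ is not the root, take $z$ to be the root. Then $\Phi'\le-2+3/4$.
3. In the remaining case, $\delta>1/150$, and either $\varrho>1/2$ or $v$ is the root. Take $a=\sum_{u\notin\mathcal N_v}p_u(\mathbf e_v-\mathbf e_u)$. All terms of (10) are nonnegative and $S_v(a)=\delta$, so $U'\ge6\varrho\theta_v\delta$. If $\varrho>1/2$, then $\Phi'\le\delta(2|v|-3\theta_v)\le-3\delta$. If $v$ is the root, then $\Phi'\le-4\delta$.

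Now let $x\in\mathcal K$ have $x_{v^*}\le1/20$, and write $y=\mathcal P(x,\nabla f(x))=Mp$. If $p_{v^*}\ge1/5$, then $y_{v^*}\ge1/10$ and $\|x-y\|_1\ge1/20$. Otherwise, Lemma 3 applies to the direction $Ma$. Thus
$$x_{v^*}\le1/20\quad\Longrightarrow\quad\|\mathcal G_\eta(x)\|_1\ge c/n.\tag{12}$$

**Finding the leaf.** An evaluation, including its gradient, can be answered by reading at most 55 entries of the chosen sample, at positions determined by the query point. Given $v^*$, unread entries are independent of all earlier answers. The algorithm can therefore be simulated by adaptive probes $v_1,v_2,\dots$, each returning a fresh sign with mean $\theta_{v_t}/(8n)$. We also probe the at most 20 nodes at which the output exceeds $1/20$, and pad the sequence to $N'=55N+20$ probes.

Let $\mathbb P_k$ be the joint law of $v^*$ and the run when $\lambda_v$ is replaced by $\min\{\lambda_v,k\}$ in the means. The true law is $\mathbb P_n$. Put $\pi_k(t)=\mathbb P_k(\lambda_{v_t}\ge k)$. Under $\mathbb P_k$, bit $k+1$ of $v^*$ is independent of the earlier bits and the run, so
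$$\mathbb P_k(\lambda_{v_t}\ge k+1)\le\pi_k(t)/2 .$$

The answer distributions under $\mathbb P_k$ and $\mathbb P_{k+1}$ differ only when $\lambda_{v_t}\ge k+1$. Their means then lie in $[0,1/2]$ and differ by $1/(4n)$, so their Kullback–Leibler divergence is at most $\kappa=1/(12n^2)$. Every event $E$ satisfies $(\sqrt{P(E)}-\sqrt{Q(E)})^2\le\mathrm{KL}(P\|Q)$. By the chain rule,
$$\sqrt{\pi_{k+1}(t)}\le\sqrt{\pi_k(t)/2}+\Big(\frac\kappa2\sum_{t'<t}\pi_k(t')\Big)^{1/2}.$$
Since $\sum_{t'<t}e^{25\kappa t'}\le e^{25\kappa t}/(25\kappa)$ and $(1+\frac15)^2/2=0.72$, induction on $k$ yields
$$\pi_k(t)\le0.72^ke^{25\kappa t}.$$

If $N'\le n^3/10$, the probability of probing $v^*$ is at most $N'\,0.72^ne^{25\kappa N'}\le n^3e^{-n/10}$. This is below $1/2$ for large $n$. By (12), some instance then has $\mathbb E\|\mathcal G_\eta(x)\|_1^2\ge c/n^2$. Taking $n=\lfloor c'/\epsilon\rfloor$ for a small absolute constant $c'$ completes the proof. ∎

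### A.6 Proof of Theorem 2b

**The instance.** Take a complete binary tree of large height $J$, with leaves at height 0. At each height below $J$, all left children share one block of $k=1000J$ coordinates and all right children share another. The root has its own block. The total dimension is $d_0=(2J+1)k$, and $z_{[\alpha]}$ denotes the block of $z\in\mathbb R^{d_0}$ belonging to node $\alpha$.

Fix smooth nondecreasing functions $\chi:\mathbb R\to[-2,2]$ and $\ell:\mathbb R\to[0,1]$ such that:

- $\chi$ is the identity on $[-1,1]$, and is constant on $(-\infty,-3]$ and on $[3,\infty)$;
- $\ell=0$ on $(-\infty,1/4]$ and $\ell=1$ on $[1/2,\infty)$.

Draw independent uniform vectors $s_\alpha\in\{\pm1\}^k$. For a node $\alpha$ of height $j$, with $\chi$ applied coordinatewise, put
$$q_\alpha=\tfrac1k\langle s_\alpha,\chi(2^{-j/2}z_{[\alpha]})\rangle,\quad\ell_\alpha=\ell(q_\alpha),\quad o_\alpha=\ell(q_\alpha-\tfrac14),\quad\mu_\alpha=\tfrac14(2+q_\alpha).$$
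For $z$ independent of $s_\alpha$, Hoeffding's inequality gives
$$\mathbb P(q_\alpha>1/4)\le e^{-k/128}\le2^{-10J}.\tag{13}$$
Set $U_\alpha=\mu_\alpha$ at the leaves. At a node of height $j\ge1$ with left child $\alpha0$ and right child $\alpha1$, set
$$U_\alpha=(1-\ell_\alpha)\big(U_{\alpha0}+o_{\alpha0}U_{\alpha1}+2^j\mu_\alpha o_{\alpha0}o_{\alpha1}\big)+\ell_\alpha2^j(j+\mu_\alpha).$$
By induction, $0\le U_\alpha\le(j+1)2^j$. Let $U=U_{\rm root}$.

The functions $\ell_\alpha,o_\alpha,\mu_\alpha$ have gradients of norm at most $C2^{-j/2}$ and Hessians of norm at most $C2^{-j}$. Where $q_{\alpha0}\le1/2$, the function $o_{\alpha0}$ and its derivatives vanish. Where $q_{\alpha0}>1/2$, we have $U_{\alpha0}=2^{j-1}(j-1+\mu_{\alpha0})$. So at each point only one child contributes recursively, with a coefficient in $[0,1]$. The suprema $G_j$ and $L_j$ of $\|\nabla U_\alpha\|_2$ and $\|\nabla^2U_\alpha\|_2$ at height $j$ therefore satisfy
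$$G_j\le G_{j-1}+CJ2^{j/2},\qquad L_j\le L_{j-1}+C(2^{-j/2}G_{j-1}+J).$$
Hence $G_j\le CJ2^{j/2}$ and $L_J\le CJ^2$.

Let $Z$ be the box in which each block of height $j$ has maximum norm at most $2^{j/2}$. Put $r=2^{-J/2}/(4d_0)$ and identify $z$ with $x=\frac1{2d_0}\mathbf 1+rz$. The image $\mathcal K$ of $Z$ lies in $[\frac1{4d_0},\frac3{4d_0}]^{d_0}$. Define $h=0$ and
$$f(x;\xi)=\frac{c_0r^2}{J^2}\big((J+1)2^J-U(z)\big)+\frac{c_0}{\sqrt{d_0}}\Big(\xi_0+\sum_{l=1}^{d_0}\xi_l\chi(x_l)\Big),$$
where the $\xi_l$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. For a small absolute constant $c_0$, Assumptions 1–4 hold with unit constants.

**Descent directions.** Let $z\in Z$, and let $\alpha$ have height $j$ and $q_\alpha<3/4$. We claim that the subtree of $\alpha$ contains a node $\tau$, of some height $i$, for which the direction $a=2^{i/2}s_\tau-z_{[\tau]}$ in its block satisfies
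$$\langle\nabla U_\alpha,a\rangle\ge(1-1/J)^j\frac{2^i}{16J}.$$
This direction is feasible, and $q_\tau$ has derivative $1-q_\tau$ along it.

We use induction on $j$. For a leaf, take $\tau=\alpha$. For an internal node, the bounds on $U_{\alpha0}$ and $U_{\alpha1}$ give
$$\partial U_\alpha/\partial q_\alpha\ge2^{j-2}\max\{\ell_\alpha,o_{\alpha0}o_{\alpha1}\}.$$
If this maximum is at least $1/J$, take $\tau=\alpha$. Otherwise, $1-\ell_\alpha\ge1-1/J$, and there are three cases.

1. If $q_{\alpha0}\le1/2$, use the direction for $\alpha0$. All terms containing $o_{\alpha0}$ have derivative zero.
2. If $1/2<q_{\alpha0}<3/4$, take $\tau=\alpha0$. Then $U_{\alpha0}$ has derivative at least $2^{j-1}/16$, the factor $o_{\alpha0}$ does not decrease, and $U_{\alpha1}$ and $o_{\alpha1}$ are unaffected.
3. If $q_{\alpha0}\ge3/4$, then $o_{\alpha0}=1$, so $q_{\alpha1}<3/4$. Use the direction for $\alpha1$. It leaves $U_{\alpha0}$ and $o_{\alpha0}$ unchanged and does not decrease $o_{\alpha1}$.

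This proves the claim. After rescaling $a$, every point of $Z$ with $q_{\rm root}<3/4$ has a feasible direction with $\|a\|_\infty\le1$ and $\langle\nabla U,a\rangle\ge1/(128J)$.

Let $x\in\mathcal K$ have $q_{\rm root}(x)\le1/4$, and let $y=\mathcal P(x,\nabla f(x))$. If $q_{\rm root}(y)\ge3/4$, then $\|x-y\|_1\ge k/(8d_0)$. Otherwise, Lemma 3 applies with $\rho=4d_0$. In both cases,
$$q_{\rm root}(x)\le1/4\quad\Longrightarrow\quad\|\mathcal G_\eta(x)\|_1\ge c\,2^{-J/2}J^{-7}.\tag{14}$$

**Sequential revelation.** Number the nodes $1,\dots,n$ in post-order, so that the root is $n=2^{J+1}-1$. Obtain $U^{[i]}$ from $U$ by replacing $\ell_\alpha$ and $o_\alpha$ with zero for all $\alpha\ge i$. It has three properties.

1. $U^{[i]}=U$ at every point where $q_\alpha\le1/4$ for all $\alpha\ge i$.
2. $U^{[i]}$ depends only on $s_1,\dots,s_i$. Indeed, for $\alpha>i$, every occurrence of $\mu_\alpha$ is multiplied by $\ell_\alpha$ or by $o_{\alpha-1}$.
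3. If $i$ is a leaf, then $s_i$ enters $U^{[i]}$ only through one summand $\mu_i\prod_\tau o_\tau$, where $\tau$ runs over the left siblings of $i$ and of its ancestors. These siblings have distinct heights, so the summand is $C$-Lipschitz in $z$. It takes values in $[0,1]$.

Treat the output as a final call, so that there are at most $N+1$ calls. Consider a simulated oracle with a pointer $i$, initially 1. At each call, it increases $i$ by one if $i\le n$ and one of the two points has $q_i>1/4$. It then answers with $U^{[i]}$ in place of $U$.

By property 2, vectors beyond the pointer remain independent and uniform. Call a run *exceptional* if a submitted point has $q_\alpha>1/4$ for some $\alpha$ beyond the pointer at the time of submission. By (13), this has probability at most $2(N+1)n2^{-10J}$. By property 1, every other run agrees with the run on the true oracle.

**The cost of one leaf.** Condition on the history and on $s_1,\dots,s_{i-1}$ at the moment the pointer reaches a leaf $i$, before any answer uses $U^{[i]}$. Let $\Delta$ be the part of $f$ arising from the summand in property 3. It is $Cr$-Lipschitz and satisfies $|\Delta|\le r^2$. It is also constant in each coordinate on either side of $[-1,1]$, so $\Delta(x)=\Delta(\chi(x))$.

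For any two query points $x,x'$, there is therefore an affine function that agrees with $\Delta$ at $\chi(x)$ and $\chi(x')$, with slope of norm at most $Cr$ and intercept at most $Cr\sqrt{d_0}$ in absolute value. Deleting $\Delta$ from the two answers is thus equivalent to shifting $\xi$ by a vector $\zeta$ with
$$\|\zeta\|_2\le Crd_0\le C2^{-J/2}.$$
This is the step that uses the two-point restriction.

The square root of the density of $\xi_l$ has a derivative of squared $L^2$ norm $\pi^2/4$. Hence the Hellinger affinity between $\xi$ and $\xi+\zeta$ is at least $1-\pi^2\|\zeta\|_2^2/8\ge1-C2^{-J}$. With the pointer frozen at $i$, the laws of $m$ adaptive answers with and without $\Delta$ have affinity at least $(1-C2^{-J})^m$. For $m=\lfloor c2^J\rfloor$, their total variation distance is at most $1/4$, uniformly in $s_i$.

Without $\Delta$, the queries are independent of $s_i$. By (13), the next $m$ calls then contain a point with $q_i>1/4$ with probability at most $2m2^{-10J}\le1/4$. Consequently, in the simulation the pointer stays at $i$ throughout the next $m$ calls with conditional probability at least $1/2$. Here we append dummy calls after the algorithm stops, if necessary.

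**Conclusion.** Suppose $N+1\le m2^J/4$. Call a leaf *slow* if it holds the pointer for $m$ calls or is never reached. The number of slow leaves stochastically dominates a binomial variable with parameters $2^J$ and $1/2$. The pointer can reach the root within $N+1$ calls only if at most $2^J/4$ leaves are slow, which has probability at most $e^{-2^J/8}$.

Adding the probability of an exceptional run, we find that for large $J$ the true output has $q_{\rm root}\le1/4$ with probability at least $1/2$. Choose the largest $J$ for which the bound in (14) is at least $2\epsilon$. Some instance then has $\mathbb E\|\mathcal G_\eta(x)\|_1^2\ge2\epsilon^2$, a contradiction. Therefore
$$N\ge c\,4^J\ge c\,\epsilon^{-4}/\ln^{28}(1/\epsilon),$$
and the construction uses $d_0\le C\ln^2(1/\epsilon)$ coordinates. ∎
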